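# The Price of a Distribution-Free ROC Bound: How Far the NP-ROC Lower Curve Can Be Raised

Claude

*Autonomous unpublished manuscript*

**(Short title: The Price of Distribution-Free ROC Bounds)**

## Abstract

Users of a diagnostic score often need a guaranteed lower bound on its power at a given type I error $\alpha$. The Neyman-Pearson receiver operating characteristic (NP-ROC) lower curve of Tong, Feng and Li supplies one without distributional assumptions. We determine how far such a bound can be raised. Suppose that $N$ left-out observations are divided in comparable proportions between the two classes, and that the ROC curve is smooth with positive slope at $\alpha$. Among bounds valid for all continuous score distributions, the smallest achievable median distance to the curve is the classical normal margin plus a term of order $N^{-5/6}$, up to logarithmic factors. The lower bound covers all procedures, in the worst case over distributions with the given curve. A deterministic rank procedure attains it. If the bound must never decrease when the empirical ROC curve improves, the price is of first order: at 95% confidence, the normal quantile 1.64 becomes 2.06 in the worst case over slopes, and this constant is sharp. Both prices disappear if the bound need only cover the concave hull of the curve.

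## Introduction

In disease screening and fraud detection, a classification score is often judged by its power at a fixed type I error. This number is one point on the population ROC curve of the score. It has two sources of sampling error, because class 0 data locate the threshold and class 1 data measure the power there.

Tong, Feng and Li (*1*) treat the two sources separately. Their NP-ROC lower curve combines a conservative class 0 order statistic with a binomial confidence limit for class 1. They show that it lies below the population curve, which they call the oracle ROC curve, pointwise with high probability. Other finite-sample constructions also combine separate bounds for the two classes (*2*, *3*) or project a joint confidence region (*4*).

Narrower intervals are available if the guarantee may be asymptotic. The empirical curve has a normal limit (*5*), on which many intervals are based (*6–8*). There are parallel results for comparing two quantiles (*9*, *10*). These guarantees need smoothness. To our knowledge, it has not been determined whether a pointwise distribution-free bound can match the normal margin, or what it must pay beyond that margin.

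In this paper, we address two questions. The first is how close to a smooth ROC curve a distribution-free bound can be. We show that the normal margin is attainable to first order, and that the unavoidable second term is $N^{-5/6}$ up to logarithms (Theorems 1 and 2). The second is whether this is possible for a bound that, like the NP-ROC curve, is monotone in the empirical ROC curve. It is not, and we find the sharp constant (Theorem 3). It becomes possible when the target is the concave hull of the curve (Theorem 4).

## Mathematical Formulation

We condition on a trained scoring function. Its values on independent left-out data form $n$ draws from $P_0$ and $m$ draws from $P_1$. We assume that both laws are continuous, which can be arranged by breaking ties at random. The ROC curve of the pair $P=(P_0,P_1)$ is
$$R(u)=\sup\{P_1(c,\infty):P_0(c,\infty)\le u\}.$$
Throughout, $\alpha\in(0,1)$ and $\delta\in(0,1/2)$ are fixed, $z=\Phi^{-1}(1-\delta)$, $N=n+m$, and $n/N$ stays in a fixed compact subset of $(0,1)$.

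A *bound* is a possibly randomized function $L$ of the scores. It is **valid** if
$$\mathbb P[L>R(\alpha)]\le\delta\quad\text{for every pair }P.$$
We measure its quality by its median distance below the curve,
$$\operatorname{Gap}(L,P)=\inf\{x:\mathbb P[L>R(\alpha)-x]\ge 1/2\}.$$

Let $K(t)$ be the number of class 1 observations among the $t$ largest scores. The *path* $\{(t-K(t),K(t)):0\le t\le N\}$ is the unnormalized empirical ROC curve, and its law depends only on $R$. A *rank bound* depends on the data only through $K$. A **monotone** bound is a nonrandomized rank bound that does not decrease when $K$ increases pointwise.

We call $R$ **regular** if it is three times continuously differentiable near $\alpha$ and $R'(\alpha)>0$. We then write $\beta=R(\alpha)$, $\lambda=R'(\alpha)$ and
$$\sigma_0^2=\frac{\lambda^2\alpha(1-\alpha)}{n},\qquad \sigma_1^2=\frac{\beta(1-\beta)}{m},\qquad \sigma^2=\sigma_0^2+\sigma_1^2 .$$
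The classical normal margin is $z\sigma$. Regularity is used only to evaluate the gap. Validity is required without it.

## A Lower Bound for All Valid Procedures

Our first main result is that no valid bound can come too close to the normal margin.

**Theorem 1.** *Let $R$ be regular. For all sufficiently large $N$, every valid bound $L$ satisfies*
$$\operatorname{Gap}(L,P)\ge z\sigma+N^{-5/6}(\log N)^{-2} \tag{1}$$
*for some pair $P$ whose ROC curve is $R$. For a rank bound, (1) holds for every such pair.*

All proofs are in the Supplementary Materials. The exponent has the following informal explanation. The data locate the population threshold only to within $N^{-1/2}$. On an interval of that length, add to the curve a ripple of height $gN^{-1/2}$ with a trough at the threshold. A valid bound must either allow for the trough or detect it.

Allowing for the trough lowers the chance of clearing a given level by order $g$. As for detection, a ripple of known sign would have chi-square divergence about $g^2N^{1/2}$. The uncertain location hides the sign, which reduces the divergence to about $g^4N$. The two effects balance at $g=N^{-1/3}$.

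## An Algorithm That Attains the Lower Bound

Our second main result is a matching construction. It fits a chord to the path, applies the normal margin, and subtracts a multiple of an estimate $\hat Q$ of the squared size of any ripple. We deliberately let $\hat Q$ be negative. On a smooth curve its mean is then nearly zero, so only its variance affects the gap.

---

**Algorithm 1.** An efficient distribution-free ROC bound

---

**input:** the path $K$ and the levels $\alpha,\delta$. If $N<N_0$, return $L=0$.

**constants:** $w=N^{1/6}$, $\ell=\lceil N^{1/3}\rceil$, $\Gamma=w(\log N)^{C_0}$, and $H=2^{J-3}\ell$, where $J$ is the smallest integer making $H\ge\sqrt N\log^2N$.

**for** each window of ranks $[c-4H,c+4H]\subset[0,N]$, with $c$ a multiple of $H$:

1. Let $\bar K_c$ be the affine function agreeing with $K$ at both ends. Let $\hat s_c$ be its slope, and put $G_c=K-\bar K_c$.
2. Call the window *straight* if $|G_c(t)-G_c(t')|\le\sqrt{|t-t'|}\log N$ for all ranks $t,t'$ in it.
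3. Put $t_j=c-4H+j\ell$ and $X_j=K(t_j-1)-K(t_{j-1})$ for $1\le j\le 2^J$.
4. For each dyadic interval $I\subset\{1,\dots,2^J\}$ with $|I|\ge2$, let $\hat\theta_I$ be the sum of $X_j$ over its left half minus the sum over its right half. Put
$$\hat Q_c=\sum_I\hat\theta_I^2-J\sum_j\frac{X_j(\ell-1-X_j)}{\ell-2}.$$

**for** each candidate power $b\in[0,1]$:

5. Put $r=n\alpha+mb$ and
$$v_b(s)=\sqrt{(1-s)^2mb(1-b)+s^2n\alpha(1-\alpha)},\qquad D_c(b)=\bar K_c(r)-mb-zv_b(\hat s_c).$$
6. With $c=H\lfloor r/H\rfloor$ and $\omega=(r-c)/H$, put
$$D(b)=(1-\omega)\big[D_c(b)-\hat Q_c/w\big]+\omega\big[D_{c+H}(b)-\hat Q_{c+H}/w\big].$$
7. Reject $b$ if either rule applies:
   - *Coarse rule:* $\lfloor r\rfloor-K(\lfloor r\rfloor)<n\alpha-\sqrt N\log N$.
   - *Fine rule:* $\min(b,1-b)\ge1/\log N$, both windows are straight, and $D(b)>\Gamma$.

**output:** $L=\inf\{b:b\text{ is not rejected}\}$, with $\inf\emptyset=1$.

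---

**Theorem 2.** *There are absolute constants $C_0,C$, and an $N_0$ depending only on $\alpha$, $\delta$ and the range of $n/N$, for which Algorithm 1 is valid. For every pair $P$ with a regular ROC curve and all sufficiently large $N$,*
$$\operatorname{Gap}(L,P)\le z\sigma+N^{-5/6}(\log N)^{C}. \tag{2}$$

## Monotone Bounds and NP-ROC Bands

Algorithm 1 is not monotone, because improving the path can make it less straight. The next result shows that this cannot be repaired. For $0<\vartheta\le\pi/2$, define $\rho(\vartheta)>z$ by
$$1-\Phi(\rho)+\frac{\vartheta}{2\pi}e^{-\rho^2/2}=\delta. \tag{3}$$
A *binormal* curve is the ROC curve of two normal laws.

**Theorem 3.** *Suppose that $n/N\to p\in(0,1)$.*

*(a) Fix $b\in(0,1)$ and $0<\lambda_1<\lambda_2$. Let $\vartheta$ be the angle between the vectors*
$$\Big(\lambda_i\sqrt{\alpha(1-\alpha)/p},\ \sqrt{b(1-b)/(1-p)}\Big),\qquad i=1,2.$$
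*For any valid monotone bounds $L_N$, there are binormal pairs $P_N$ with $R_N(\alpha)\to b$ and $R_N'(\alpha)\in[\lambda_1,\lambda_2]$ such that $\liminf\operatorname{Gap}(L_N,P_N)/\sigma\ge\rho(\vartheta)$.*

*(b) There are valid monotone bounds with $\limsup\operatorname{Gap}(L_N,P)/\sigma\le\rho(\pi/2)$ at every regular curve, uniformly over compact families of binormal curves.*

As $\lambda_1\to0$ and $\lambda_2\to\infty$, the angle tends to $\pi/2$. Thus $\rho(\pi/2)$ is the sharp constant over all slopes.

Both lower bounds use curves that are not concave. Let $\bar R$ be the least concave majorant of $R$. It gives the power available by randomizing between two thresholds.

**Theorem 4.** *In Algorithm 1, omit the terms $\hat Q$ and the straightness requirement, and take $\Gamma=(\log N)^{C_0}$. For suitable constants as in Theorem 2, the resulting bound is monotone, and $\mathbb P[L>\bar R(\alpha)]\le\delta$ for every pair. For every pair with a regular ROC curve and all sufficiently large $N$,*
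$$\operatorname{Gap}(L,P)\le z\sigma+N^{-1}(\log N)^C.$$

For comparison, the single-split NP-ROC lower curve with tolerance $\delta'$ has a worst-case error probability tending to $1-(1-\delta')^2$. Its gap is $(1+o(1))\Phi^{-1}(1-\delta')(\sigma_0+\sigma_1)$. Both facts are verified in the Supplementary Materials. The table gives the leading terms when $\sigma_0=\sigma_1$ and each procedure is set to error probability $0.05$.

| Procedure | Target | Leading term of the gap |
|---|---|---|
| NP-ROC lower curve | $R(\alpha)$ | $2.76\,\sigma$ |
| Best monotone bound, worst case over slopes | $R(\alpha)$ | $2.06\,\sigma$ |
| Algorithm 1, which is optimal | $R(\alpha)$ | $1.64\,\sigma$ |
| Monotone bound of Theorem 4, when $R$ is concave | $\bar R(\alpha)$ | $1.64\,\sigma$ |

## Discussion

We have found the first two terms, up to logarithms in the second, of the best distribution-free lower bound at a regular point of an ROC curve. The results also bear on the comparison of two medians without a shift assumption. For strictly increasing distribution functions, $R(1/2)\le1/2$ says that the class 1 median does not exceed the class 0 median.

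Several ingredients are classical. Hiding a perturbation by randomizing its sign comes from nonparametric testing (*11*), and local bumps are the usual obstacle to adaptive confidence intervals (*12*). Estimates of squared norms are used to construct honest confidence sets (*13*). Equation (3) is a chi-bar-square tail (*14*). The bound in Theorem 3(b) is a projection bound in the spirit of (*4*), and nonmonotone tests are known to improve on monotone ones in other composite problems (*15*). The particular feature here is that the sampling error of the threshold does the hiding.

Our results have limitations. The powers of $\log N$ in (1) and (2) differ. The constants in Algorithm 1 are chosen for the proof and are unsuited to moderate samples, whereas the bound in Theorem 3(b) has no tuning constants. Finally, we bound the height of the curve at one fixed $\alpha$. An NP-ROC band also exhibits a particular classifier with both errors controlled, and our improved bounds do not.

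## Supplementary Materials

We use the squared Hellinger distance $d_{\rm H}^2=\int(\sqrt p-\sqrt q)^2$. It is subadditive over products and satisfies $d_{\rm H}^2/2\le d_{\rm TV}\le d_{\rm H}$. For every event $E$,
$$\big|\sqrt{P(E)}-\sqrt{Q(E)}\big|\le d_{\rm H}(P,Q). \tag{S1}$$

### Proof of Theorem 1

Work with negated scores, so that the two distribution functions trace the ROC curve. Choose a base pair with curve $R$ whose distribution functions near $\alpha$ are $F_0(u)=u$ and $F_1(u)=R(u)$.

Let $\mu\in[z/2,z]$, to be chosen last. All estimates are uniform in $\mu$. Put
$$d=N^{-1/2},\qquad k=\lceil\log N\rceil,\qquad \varepsilon=N^{-1/3}(\log N)^{-3/4},$$
$$\theta_0=\frac{\mu\lambda}{n\sigma},\qquad \theta_1=-\frac{\mu}{m\sigma},\qquad a=\alpha-\theta_0\alpha(1-\alpha),\qquad I_N=(a,a+d].$$

**Step 1: pairs with the same curve.** Let $\chi$ be a smooth function equal to 1 near $\alpha$, supported in a small interval on which $R$ is $C^3$ and $R'\ge\lambda/2$. For $|\tau|\le d$, the distribution functions $F_i(u+\tau\chi(u))$ define a pair $P^\tau$ with ROC curve $R$. Their densities relative to the base pair are $1+\tau h_i+O(\tau^2)$, where
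$$h_0=\chi',\qquad h_1=(\chi R')'/R'.$$
Each $h_i$ is bounded, Lipschitz and has mean zero under $F_i$. The function $h_0$ vanishes on $I_N$. Replace $h_1$ on $I_N$ by its conditional mean there, which changes it by $O(d)$.

For $0\le j\le k$, let $\tau_j=-(j+\frac12)d/(k+1)$. Let $P^{(j)}$ be the pair whose densities relative to the base are proportional to $e^{\tau_jh_i}$. Its densities relative to $P^{\tau_j}$ are $1+O(1/N)$. By Hellinger subadditivity, the laws of the full samples satisfy
$$d_{\rm TV}(P^{(j)},P^{\tau_j})=O(N^{-1/2}). \tag{S2}$$
At $u_j=a-\tau_j\in I_N$, the distribution functions of $P^{(j)}$ equal $(a,R(a))+O(1/N)$.

**Step 2: pairs with a lower curve.** Obtain $Q_j$ from $P^{(j)}$ by multiplying the class $i$ density by $e^{\theta_i}$ on $(-\infty,a]$ and normalizing. On $[a,a+d]$, this changes the two distribution functions by $\theta_0\alpha(1-\alpha)$ and $\theta_1\beta(1-\beta)$, up to $O(1/N)$. Their values at $u_j$ become
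$$(\alpha,\ \beta-\mu\sigma)+O(1/N).$$

Under every $Q_j$, class 1 has the same conditional distribution function on $I_N$. Call it $Y$, and note that $Y(u)=(u-a)/d+O(d)$. Obtain $Q_j'$ by multiplying the class 1 density on $I_N$ by
$$1-(-1)^j\varepsilon\cos\big(\pi(k+1)Y(u)\big).$$
This preserves the mass of $I_N$. It lowers the class 1 distribution function at $u_j$ by $(1+o(1))\lambda d\varepsilon/(\pi k)$.

The densities near $\alpha$ are bounded above and below, and $d\varepsilon/k\gg1/N$. Hence, for a constant $c_0>0$, every $Q_j'$ has ROC value at $\alpha$ at most
$$\beta_N=\beta-\mu\sigma-c_0N^{-5/6}(\log N)^{-7/4}.$$
Let $\psi$ be the probability that $L>\beta_N$ given the data. Validity gives $Q_j'\psi\le\delta$ for all $j$.

**Step 3: hiding the sign.** Let $A$ and $B$ count the class 0 and class 1 points in $(-\infty,a]$. Put
$$T=\frac{B/m-R(a)-\lambda(A/n-a)}{\sigma},\qquad S=-\frac{d}{k+1}\sum h_i(u).$$
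The sum runs over all observations $u$, with $i$ the class of the observation.

Relative to the base, the sample densities of $P^{(j)}$ and $Q_j$ are proportional to $e^{(j+1/2)S}$ and $e^{(j+1/2)S-\mu T}$. Mix each family with weights proportional to $\binom kj$ times its own normalizing constant. The mixtures $\bar P$ and $\bar Q$ then satisfy
$$\Lambda:=d\bar P/d\bar Q=\text{const}\cdot e^{\mu T}.$$
Under $\bar Q$, the posterior of $j$ is proportional to $\binom kj e^{jS}$. So the posterior mean of $(-1)^j$ is $\varrho=(-\tanh(S/2))^k$.

Mix the $Q_j'$ with the same weights as the $Q_j$, and write $d\bar Q'/d\bar Q=1+W$. Let $\mathcal G$ contain all the data except the positions within $I_N$ of the class 1 points there. Let $M$ be the number of these points. Then $S$, $T$ and $M$ are $\mathcal G$-measurable. Under $\bar Q$ and given $\mathcal G$, the $Y$-values of these points are independent uniforms.

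Write $\zeta_1,\dots,\zeta_M$ for the corresponding cosines, which have mean 0 and variance $1/2$. We have
$$1+W=\frac{1+\varrho}{2}\prod_i(1-\varepsilon\zeta_i)+\frac{1-\varrho}{2}\prod_i(1+\varepsilon\zeta_i).$$
Therefore $\mathbb E[W\mid\mathcal G]=0$ and
$$\mathbb E[W^2\mid\mathcal G]=\frac{1+\varrho^2}{2}\Big(1+\frac{\varepsilon^2}{2}\Big)^M+\frac{1-\varrho^2}{2}\Big(1-\frac{\varepsilon^2}{2}\Big)^M-1 .$$
When $M\varepsilon^2\le1$, this is $O(\varrho^2M\varepsilon^2+M^2\varepsilon^4)$.

Under every $Q_j$, the sum in $S$ has bounded independent terms and mean $O(\sqrt N)$. Hoeffding's and Chernoff's inequalities give $|S|\le1$ and $M\le2\lambda\sqrt N$ outside an event of probability $O(1/N)$. When these hold, $\varrho^2\le1/N$, and so
$$\mathbb E[W^2\mid\mathcal G]\le\gamma:=C_1N^{-1/3}(\log N)^{-3}. \tag{S3}$$

**Step 4: the testing bound.** The mean of $T$ is $O(N^{-1/2})$ under each $P^{(j)}$ and $-\mu+O(N^{-1/2})$ under each $Q_j$. Its variance is $1+O(N^{-1/2})$ under both. By the Berry-Esseen theorem,
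$$\bar Q(T>z-\mu)=\delta+O(N^{-1/2}),\qquad \bar P(T>z-\mu)=\Phi(\mu-z)+O(N^{-1/2}). \tag{S4}$$

Let $\kappa$ be the value of $\Lambda$ at $T=z-\mu$, and put $y=\Lambda/\kappa-1$. Markov's inequality gives $\kappa\le2/\delta$. Since $\bar Q'\psi\le\delta$,
$$\bar P\psi\le\kappa\delta+\kappa\,\mathbb E_{\bar Q}(y-W)_+ .$$
Where (S3) holds,
$$\mathbb E[(y-W)_+\mid\mathcal G]\le\tfrac12\big(y+\sqrt{y^2+\gamma}\big)\le y_++\min(\sqrt\gamma,\gamma/|y|).$$
Elsewhere the left side is at most $y_++1$, because $W\ge-1$.

Berry-Esseen also gives $\bar Q(|y|\le u)=O(u)$ for $u\ge N^{-1/2}$. Summing over dyadic ranges of $|y|$ shows that the minimum above has expectation $O(\gamma\log N)$. Finally,
$$\kappa\,\mathbb E_{\bar Q}y_+=\bar P(T>z-\mu)-\kappa\,\bar Q(T>z-\mu).$$
Together with (S2) and (S4), these bounds show that for some $j$,
$$P^{\tau_j}(L>\beta_N)\le\Phi(\mu-z)+O\big(N^{-1/3}(\log N)^{-2}\big).$$

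Choose $\mu=z-C_2N^{-1/3}(\log N)^{-2}$, with $C_2$ large enough to make the right side less than $1/2$. Then
$$\operatorname{Gap}(L,P^{\tau_j})\ge\beta-\beta_N=z\sigma+N^{-5/6}\big[c_0(\log N)^{-7/4}-O((\log N)^{-2})\big].$$
This proves (1). A rank bound has the same law under all pairs with curve $R$, which gives the last assertion. ∎

### Two Lemmas

We write $\tilde O(a_N)$ for a quantity bounded by $a_N(\log N)^C$ for large $N$, where $C$ is absolute and does not depend on $C_0$. In validity arguments, the threshold for "large" does not depend on the pair.

Map each score $x$ to $nP_0(x,\infty)+mP_1(x,\infty)\in[0,N]$. On this scale, the two classes have densities $(1-\eta)/n$ and $\eta/m$ for a measurable $\eta$ with values in $[0,1]$.

Let $(\alpha,\beta)$ lie on the curve, and put $r=n\alpha+m\beta$. Let $A$ and $B$ now count the two classes in $[0,r]$, and put $t^*=A+B$. Then $A\sim\mathrm{Bin}(n,\alpha)$ and $B\sim\mathrm{Bin}(m,\beta)$ are independent, and $K(t^*)=B$. By Hoeffding's inequality, the event
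$$\mathcal E=\{|A-n\alpha|\le\tfrac14\sqrt N\log N,\ |B-m\beta|\le\tfrac14\sqrt N\log N\}$$
has probability at least $1-1/N$ for large $N$.

Let $\Pi$ consist of the positions and labels of the $6H$ points nearest to $r$ on each side. Its *reference law* $\tilde{\mathbb P}$ is its law under a unit-rate Poisson process in which a point at $u$ has label 1 with probability $\eta(u)$. We extend $\eta$ arbitrarily outside $[0,N]$. Both lemmas assume $\min(\beta,1-\beta)\ge1/\log N$.

**Lemma S1.** *Given any value of $(A,B)$ in $\mathcal E$, the law of $\Pi$ is within Hellinger distance $h=\tilde O(N^{-1/4})$ of the reference law. If $R$ is regular, this remains true when $\eta$ is replaced in the reference law by the constant $s_*=\lambda m/(n+\lambda m)$.*

**Proof:** Restrict to $[r-7H,r+7H]$, and divide the points into four groups by class and side. Given $(A,B)$, the groups are independent. Given its size, each group has the same law as in the Poisson model. It therefore suffices to compare sizes.

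The class 0 group on the left has size $\mathrm{Bin}(A,q)$, where $q\le7H/(n\alpha)$. Its reference size is $\mathrm{Poi}(n\alpha q)$. We have $d_{\rm TV}(\mathrm{Bin}(A,q),\mathrm{Poi}(Aq))\le q$ by (*16*), and
$$d_{\rm H}^2(\mathrm{Poi}(Aq),\mathrm{Poi}(n\alpha q))\le q\big(\sqrt A-\sqrt{n\alpha}\big)^2=\tilde O(N^{-1/2}).$$
The other three groups are treated in the same way.

The restriction determines $\Pi$ unless one side has fewer than $6H$ points. That event has exponentially small reference probability, and hence actual probability $\tilde O(N^{-1/2})$ by (S1). This proves the first claim.

For regular $R$, we have $\eta=s_*+O(H/N)$ on the interval, with $s_*$ bounded away from 0 and 1. Replacing $\eta$ by $s_*$ costs $O(H^3/N^2)=\tilde O(N^{-1/2})$ in squared Hellinger distance. ∎

**Lemma S2.** *Let $g$ be any real function, and let $e_1,e_2\ge1$. Suppose that $\tilde{\mathbb E}\,\xi(t,\Pi)\le e_1$ and $\tilde{\mathbb E}\,\xi(t,\Pi)^2\le e_2^2$ for every value $t$ that $t^*$ takes on $\mathcal E$. Then*
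$$\mathbb P[\mathcal E,\ B+\xi(t^*,\Pi)>g(t^*)]\le\mathbb P[B>g(t^*)]+\tilde O\big(e_1/\sqrt N+e_2^2/N\big).$$
*If $\tilde{\mathbb E}\,\xi(t,\Pi)=0$, the same holds with "$\le$" in place of "$>$" in both events.*

**Proof:** Set $\xi=0$ for other values of $t$. A binomial mass function with standard deviation $\nu\ge1$ is unimodal with maximum $O(1/\nu)$. Its first difference thus has $\ell^1$ norm $O(1/\nu)$. Splitting the trials into two halves shows that its second difference has $\ell^1$ norm $O(1/\nu^2)$.

Let $p(t,k)=\mathbb P(A=t-k)\,\mathbb P(B=k)$, and let $\nabla$ be the difference in $k$. The product rule and the inequality $\max|f|\le\|\nabla f\|_1$ give
$$\sum_t\max_kp(t,k)=\tilde O(N^{-1/2}),\qquad\sum_t\max_k|\nabla p(t,k)|=\tilde O(N^{-1}). \tag{S5}$$
For real $x$,
$$\sum_{k>g(t)-x}p(t,k)-\sum_{k>g(t)}p(t,k)=x\,p(t,\lfloor g(t)\rfloor)+O\big(\max_kp+(1+x^2)\max_k|\nabla p|\big).$$
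Take $x=\xi$, average, and sum over $t$. This proves the claim when $\Pi$ has the reference law and is independent of $(A,B)$.

To pass to the actual law, fix $(A,B)$ in $\mathcal E$. Consider the event that adding $\xi$ changes the indicator of $B>g(t^*)$. By Chebyshev's inequality, its reference probability is at most $U^2$, where $U=\min(1,e_2/|B-g(t^*)|)$. By (S1), its actual and reference probabilities differ by at most $h^2+2hU$.

A harmonic sum and (S5) give $\mathbb EU=\tilde O(e_2/\sqrt N)$. The additional error is therefore $\tilde O(h^2+e_2^2/N)$, which is of the stated order. The reversed statement has the same proof. ∎

### Proof of Theorem 2

**Validity.** Put $\beta=R(\alpha)$. If $L>\beta$, then $\beta$ is rejected. On $\mathcal E$, the coarse rule does not reject $\beta$, because
$$\lfloor r\rfloor-K(\lfloor r\rfloor)\ge A-|t^*-\lfloor r\rfloor|\ge n\alpha-\tfrac34\sqrt N\log N-1.$$
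We may thus assume $\min(\beta,1-\beta)\ge1/\log N$ and study the fine rule on $\mathcal E$. Define
$$\Delta(s)=B-m\beta-s(t^*-r)-zv_\beta(s)=(1-s)(B-m\beta)-s(A-n\alpha)-zv_\beta(s).$$
This function is concave in $s$. Its derivative depends on the data only through $t^*$, and $|\Delta'(s)|\le H$ on $\mathcal E$. Both windows contain $t^*$ and $t^*+H$. For either window and any $s$,
$$D_c(\beta)=\Delta(\hat s_c)-G_c(t^*)\le\Delta(s)+\Delta'(s)(\hat s_c-s)-G_c(t^*). \tag{S6}$$

Let $\tilde s=[K(t^*+H)-K(t^*)]/H$, and take $s=\tilde{\mathbb E}\tilde s$, a number depending only on the pair. In the reference model, $H\tilde s$ differs from the class 1 count in $[r,r+H]$ by at most the deviation of the total count there from $H$. Hence $H\tilde s$ has reference variance $O(H)$. Also,
$$H(\tilde s-\hat s_c)=G_c(t^*+H)-G_c(t^*).$$

For $t_j\le t<t_{j+1}$, put $\hat G(t)=\sum_{i\le j}X_i-j2^{-J}\sum_iX_i$. The $X_i$ omit only $2^J$ labels. So on a straight window,
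$$|G_c(t)-\hat G(t)|\le2^J+\sqrt\ell\log N=\tilde O(w).$$
On such a window, (S6) gives
$$D_c(\beta)-\hat Q_c/w\le\Delta(s)+\Delta'(s)(\tilde s-s)+\zeta_c+\tilde O(w), \tag{S7}$$
where
$$\zeta_c=-\frac{\Delta'(s)}{H}\big[\hat G(t^*+H)-\hat G(t^*)\big]-\hat G(t^*)-\frac{\hat Q_c}{w}.$$

We now bound the reference moments of $\zeta_c$ for fixed $t^*$. Give rank $t^*$ to the last Poisson point before $r$. Let $\mathcal F$ be generated by the positions of the points of ranks $t_0,\dots,t_{2^J}$.

Given $\mathcal F$, the remaining points of the window are independent uniforms in the gaps formed by these positions and $r$. So the $X_j$ are independent, and each is a sum of $\ell-1$ independent Bernoulli variables. Each is binomial, except possibly the one whose block is split by $r$.

Put $\theta_I=\tilde{\mathbb E}[\hat\theta_I\mid\mathcal F]$ and $Q=\sum_I\theta_I^2$. For a binomial block, $X_j(\ell-1-X_j)/(\ell-2)$ is unbiased for the variance of $X_j$. Each block belongs to $J$ dyadic intervals. Allowing for the exceptional block, we obtain
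$$\big|\tilde{\mathbb E}[\hat Q_c\mid\mathcal F]-Q\big|\le J\ell.$$

The function $\tilde{\mathbb E}[\hat G\mid\mathcal F]$ vanishes at both ends of the window. At the midpoint of a dyadic interval $I$, it exceeds the average of its endpoint values by $\theta_I/2$. Summing over the $J$ levels and applying Cauchy-Schwarz bounds its absolute value by $\frac12\sqrt{JQ}$. Therefore, whatever $\eta$ is,
$$\tilde{\mathbb E}[\zeta_c\mid\mathcal F]\le\tfrac32\sqrt{JQ}-\frac Qw+\frac{J\ell}{w}\le Jw+\frac{J\ell}{w}=\tilde O(w). \tag{S8}$$

For the second moment, we truncate. On a straight window, $|\hat\theta_I|\le2\sqrt{|I|\ell}\log N$ for all $I$. By Hoeffding's inequality, $|\hat\theta_I-\theta_I|\le\sqrt{|I|\ell}\log N$ for all $I$, except with reference probability at most $1/N$.

Since $\sum_I|I|\ell=8JH$, the event that the window is straight and $Q>Q_{\max}:=72JH\log^2N$ has reference probability at most $1/N$. By Lemma S1 and (S1), its actual probability on $\mathcal E$ is $\tilde O(N^{-1/2})$.

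Conditionally on $\mathcal F$, the fourth-moment bound for bounded independent summands gives $\|\hat\theta_I^2\|_2=O(\theta_I^2+|I|\ell)$. Minkowski's inequality then gives $\|\hat Q_c\|_2=O(Q+JH)$. Also $\|\hat G(t)\|_2^2\le JQ+8H$.

It follows that $\zeta_c'=\zeta_c\,I(Q\le Q_{\max})$ has reference mean at most $\tilde O(N^{1/6})$ and reference second moment $\tilde O(N^{2/3})$. The same bounds hold for
$$\xi=\Delta'(s)(\tilde s-s)+(1-\omega)\zeta_c'+\omega\zeta_{c+H}' .$$
Equation (S7) and Lemma S2 now give
$$\mathbb P[\beta\text{ is rejected}]\le\mathbb P[\Delta(s)>\Gamma-\tilde O(w)]+\tilde O(N^{-1/3}).$$

Uniformly in $s\in[0,1]$, we have $v_\beta(s)\le\sqrt N$ and $1/v_\beta(s)=\tilde O(N^{-1/2})$. By Berry-Esseen, the right side is at most $\delta-c_1\Gamma/\sqrt N+\tilde O(N^{-1/3})$, where $c_1>0$ depends only on $\delta$. This is at most $\delta$ once $C_0$, and then $N_0$, are large enough. For $N<N_0$, the bound $L=0$ is valid.

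**The gap.** Let $R$ be regular. Use the reference law in which the labels are independent $\mathrm{Bernoulli}(s_*)$. Keep $r=n\alpha+m\beta$, and consider candidates $b=\beta-x$ with $0\le mx\le H/2$. They involve at most three windows. On $\mathcal E$, each contains $t^*$ and lies within $6H$ ranks of it.

Let $\mathcal E'$ be the event that $\mathcal E$ holds and
$$|K(t)-K(t')-s_*(t-t')|\le\tfrac12\sqrt{|t-t'|}\log N\quad\text{for all }t,t'\in[t^*-6H,t^*+6H]. \tag{S9}$$
Hoeffding's inequality, Lemma S1 and (S1) give $\mathbb P(\mathcal E')=1-\tilde O(N^{-1/2})$.

On $\mathcal E'$, all three windows are straight and $\hat s_c-s_*=\tilde O(N^{-1/4})$. Since $s_*$ is bounded away from 1, the coarse rule rejects the candidate with $mx=H/2$. It therefore rejects every smaller candidate too.

Put $\Delta_*=B-m\beta-s_*(t^*-r)$. On $\mathcal E'$, Taylor's formula gives
$$v_b(\hat s_c)=v_\beta(s_*)+v_\beta'(s_*)(\hat s_c-s_*)+\tilde O(1).$$
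Hence
$$D(\beta-x)=\Delta_*-zv_\beta(s_*)+(1-s_*)mx+\xi(x)+\tilde O(1), \tag{S10}$$
where $\xi(x)$ interpolates, with the weights of step 6, the variables
$$\xi_c(x)=-(\hat s_c-s_*)\big[t^*-r+zv_\beta'(s_*)+mx\big]-G_c(t^*)-\hat Q_c/w.$$

For fixed $t^*$, each $\xi_c(x)$ has reference mean exactly zero and reference second moment $\tilde O(N^{2/3})$. On $\mathcal E'$ we also have $|\xi_c(x)|=\tilde O(N^{1/3})$. So $\xi$ is Lipschitz in $mx$ with constant $\tilde O(N^{1/3}/H+N^{-1/4})=o(1)$. In particular, $(1-s_*)mx+\xi(x)$ increases with $x$.

Define $x_0$ by $(1-s_*)mx_0=zv_\beta(s_*)+2\Gamma$. By (S10), every $b\le\beta-x_0$ is rejected whenever $\mathcal E'$ holds and $\Delta_*+\xi(x_0)>-\Gamma/2$. Lemma S2 and Berry-Esseen give
$$\mathbb P[L\ge\beta-x_0]\ge\tfrac12+c_2\Gamma/\sqrt N-\tilde O(N^{-1/3})$$
for an absolute $c_2>0$. This is at least $1/2$ for a large enough absolute $C_0$ and large $N$.

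Finally, $v_\beta(s_*)=(1-s_*)m\sigma$, so $x_0=z\sigma+O(\Gamma/N)$. This proves (2). ∎

### Proof of Theorem 3

For a regular curve, (S9) shows that the path points $(i,k)$ within $H$ steps of $(A,B)$ satisfy, uniformly,
$$k/m-\beta-\lambda(i/n-\alpha)=\sigma Z_N+o_p(\sigma). \tag{S11}$$
Here $Z_N=[B/m-\beta-\lambda(A/n-\alpha)]/\sigma$ is asymptotically standard normal. This also holds uniformly over compact binormal families.

For $b\in(0,1)$, put
$$V_b(i,k)=\left(\frac{n\alpha-i}{\sqrt{n\alpha(1-\alpha)}},\ \frac{k-mb}{\sqrt{mb(1-b)}}\right).$$
Let $B_b\sim\mathrm{Bin}(m,b)$ be independent of $A$. Then $V_b(A,B_b)$ converges to a standard normal vector $V$.

If $e$ ranges over an arc of unit vectors of angle $\vartheta$, then $\mathbb P[\max_e\langle e,V\rangle>\rho]$ is the left side of (3). Indeed, the cone spanned by the arc contributes the exponential term. Each of the two adjacent quarter-planes contributes $(1-\Phi(\rho))/2$.

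**(a)** Let $\mathrm{St}(i,k)$ be the path that takes $k$ steps up, $i$ right, $m-k$ up and $n-i$ right. Take four disjoint score intervals in decreasing order. Give them, in turn, class 1 mass $b$, class 0 mass $\alpha'>\alpha$, the rest of class 1, and the rest of class 0. This pair has $R(\alpha)=b$, and its path is always a staircase of the above form. Letting $\alpha'\downarrow\alpha$, validity gives
$$\mathbb P[L_N(\mathrm{St}(A,B_b))>b]\le\delta. \tag{S12}$$

Fix $0<\rho_1<\rho_2<\rho(\vartheta)$. There is a bounded set of normal probability greater than $\delta$ on which $\max_e\langle e,V\rangle$ exceeds $\rho_2$ by a positive margin. By (S12), for large $N$ there are therefore a point $(i,k)$ with $V_b(i,k)=O(1)$ and a slope $\lambda\in[\lambda_1,\lambda_2]$ such that
$$L_N(\mathrm{St}(i,k))\le b,\qquad k/m-b-\lambda(i/n-\alpha)>\rho_2\sigma_b.$$
Here $\sigma_b$ denotes $\sigma$ computed from $(b,\lambda)$.

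Take the binormal curve with slope $\lambda$ and height $b+\rho_1\sigma_b$ at $\alpha$. Its path lies weakly below $\mathrm{St}(i,k)$ whenever at most $k$ class 1 scores exceed the $i$th largest class 0 score. By (S11), this has probability at least $\Phi(\rho_2-\rho_1)-o(1)>1/2$.

On that event, monotonicity gives $L_N\le b$. The gap is thus at least $\rho_1\sigma_b=(\rho_1+o(1))\sigma$. Let $\rho_1$ increase sufficiently slowly to $\rho(\vartheta)$.

**(b)** Let $q_N(b)$ be the $(1-\delta)$ quantile of the Euclidean norm $\|V_b(A,B_b)_+\|$, with the positive part taken coordinatewise. Accept $b\in(0,1)$ if some path point has $\|V_b(i,k)_+\|\le q_N(b)$. Let $L_N$ be the infimum of the accepted values, with $\inf\emptyset=1$.

Raising $K(t)$ raises both coordinates of $V_b$, so $L_N$ is monotone. If $b\ge R(\alpha)$, the path contains $(A,B)$ with $B$ stochastically smaller than $B_b$. Hence $\mathbb P[L_N>b]\le\delta$. Letting $b\downarrow R(\alpha)$ proves validity, which is trivial if $R(\alpha)=1$.

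Markov's inequality gives $q_N\le\sqrt{2/\delta}$. An accepted $b\le\beta$ therefore has a path point with $i\ge n\alpha-O(\sqrt N)$ and $k\le mb+O(\sqrt N)$. By (S9), this point is within $O_p(\sqrt N)$ steps of $(A,B)$, and $b\ge\beta-O_p(N^{-1/2})$.

For such $b$, we have $q_N(b)=\rho(\pi/2)+o_p(1)$. With $e=(\sigma_0,\sigma_1)/\sigma$, equation (S11) gives
$$(\beta-b)/\sigma+Z_N+o_p(1)=\langle e,V_b(i,k)\rangle\le\rho(\pi/2)+o_p(1).$$
Taking medians finishes the proof. ∎

### Proof of Theorem 4

The chord value $\bar K_c(r)$ is an average of $K(c-4H)$ and $K(c+4H)$ with weights at least $3/8$. The derivative of $zv_b(\hat s_c)$ in either count is $O(\sqrt N/H)=o(1)$. So both rejection rules are monotone for $N\ge N_0$, and so is $L$.

Put $\beta=\bar R(\alpha)$, and take a supporting line of $\bar R$ at $\alpha$. Clip the line to the unit square, and complete it along the boundary to an ROC curve $R^+\ge R$.

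The ranks under any curve $R$ can be generated from independent uniforms $U_i,U_j'$ by placing class 1 point $j$ ahead of class 0 point $i$ when $U_j'\le R(U_i)$. In this coupling, replacing $R$ by $R^+$ raises the path. It thus suffices to bound the probability of rejecting $\beta$ under $R^+$.

The coarse rule is handled as in Theorem 2. If $\min(\beta,1-\beta)\ge1/\log N$, the function $\eta$ of $R^+$ equals a constant $s$ on $[r-7H,r+7H]$. We may therefore take the reference labels to be independent $\mathrm{Bernoulli}(s)$. The last two terms of (S6) then have reference mean zero and second moment $O(H)$.

Lemma S2 and Berry-Esseen bound the rejection probability by
$$\delta-c_1\Gamma/\sqrt N+\tilde O(N^{-1/2}),$$
which is at most $\delta$ for large $C_0$ and $N_0$.

For the gap, return to $\beta=R(\alpha)$ and use (S10) without $\hat Q_c$. The reference second moment of $\xi(x)$ is now $\tilde O(\sqrt N)$, so the error from Lemma S2 is $\tilde O(N^{-1/2})$. For large $C_0$, this is dominated by $\Gamma/\sqrt N$, and the remainder in (S10) is below $\Gamma/2$. The same argument gives $\operatorname{Gap}(L,P)\le z\sigma+O(\Gamma/N)$. ∎

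### Error Probability and Gap of the NP-ROC Lower Curve

Put $z'=\Phi^{-1}(1-\delta')$. The single-split curve of (*1*) takes the $j$th largest class 0 score as its threshold, where $j=n\alpha-z'\sqrt{n\alpha(1-\alpha)}+O(1)$. It reports the exact binomial lower confidence limit for the class 1 fraction above that threshold. By (S11), its gap at a regular curve is $(1+o(1))z'(\sigma_0+\sigma_1)$.

The threshold has type I error at most $\alpha$ with probability $1-\delta'+o(1)$. Given the threshold, the binomial limit is correct with probability at least $1-\delta'$. The error probability is thus at most $1-(1-\delta')^2+o(1)$.

The staircase pair in (S12) attains this value. There the reported bound exceeds $b$ when $A<j$, or when $B_b$ reaches its upper critical value. These events are independent, and each has probability tending to $\delta'$.
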